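\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\overline B_2}
\newcommand{\Rterm}{\mathcal R_T}
\newcommand{\Rstar}{\mathcal R_T^{\star}}
\newcommand{\Rmax}{\mathcal R_{\max,T}}
\newcommand{\Rmaxstar}{\mathcal R_{\max,T}^{\star}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\textbf{Minimax Rates for Differentially Private LSR Retrieval with Polynomially Many Memories}}
\author{Claude}
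\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memory with log-sum-ReLU (LSR) energy retrieves a pattern by repeatedly averaging the memories within distance $r$ of the current state. Qu and Shi showed that the minimax risk of privately releasing $T$ such steps has order $T^2r^2$ when the bank holds $n\ge2^{T+2}-3$ independent memories. We remove this exponential requirement. For every $\eta>0$ and $T\le n^{2/3-\eta}$, the terminal and full-trajectory minimax risks have order $r^2T\min\{T,\log n\}$ in every dimension $d$, uniformly over privacy budgets up to a constant multiple of $\min\{d,\log n\}$. The exponent $2/3$ is sharp for a dimension-free statement. Indeed, in dimension one we determine the rate for all $n$ and $T$, including logarithms, and it saturates at $r^2(n/\log n)^{2/3}$. In every dimension the risk is $O(r^2n)$, however long the horizon. It follows that the rate $T^2r^2$ holds exactly when $n$ is exponential in $T$. Outside that regime the BRACE mechanism can be suboptimal, and one further projection gives it our upper bounds.
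\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what a released statistic reveals about any one record \citep{dwork2006}. Dense associative memory (DAM) is a natural setting for it, since retrieval is computed directly from the stored records \citep{krotov2016,ramsauer2021}. Under the LSR energy of \citet{hoover2025}, a retrieval step averages the memories in a ball of radius $r$. One record can change the contents of that ball and, through them, every later step.

\citet{qu2026} formulated private LSR retrieval and proposed the BRACE mechanism. Their minimax theorem (Theorem~3 there) is the closest earlier result and, to our knowledge, the best available. For fixed privacy parameters it gives the rate $r^2$ when the horizon $T$ is fixed, and the rate $T^2r^2$ when $n\ge2^{T+2}-3$. With a million memories, the second condition allows only $T\le17$. Their upper bound uses only that each step has length at most $r$.

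The LSR update is the Epanechnikov mean shift, whose ascent property and termination were studied by \citet{comaniciu2002} and \citet{huang2018}. \citet{ghassabeh2013} analyzed one-dimensional mean shift through monotonicity, and \citet{hall2004} studied the irregular mode counts of Epanechnikov density estimates. Private mode estimation was considered by \citet{pacchiano2021} and, with minimax bounds under smoothness and curvature conditions, by \citet{bhattacharjee2026}. These works do not determine how far a trajectory can move under an arbitrary law. This leaves the following question:

\textit{What is the cost of private LSR retrieval when the bank is not exponentially large in the horizon?}

Our contributions are as follows.
\begin{enumerate}
\item We determine both minimax risks in every dimension for $T\le n^{2/3-\eta}$. The rate is $(1-\delta)r^2T\min\{T,\log n\}$, and it does not improve as $\varepsilon$ grows to a constant multiple of $\min\{d,\log n\}$.
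\item We determine both risks for all $n$ and $T$ when $d=1$, which shows that $2/3$ is the exact exponent above. In all dimensions we prove a horizon-free bound $O(r^2n)$. These results rest on new bounds for the distance travelled by mean shift on an i.i.d.\ sample.
\item We show that BRACE is rate optimal uniformly in the dimension only when $T=O(\log n)$, and we give a post-processing step after which it meets our upper bounds.
\end{enumerate}

\section{Preliminaries and Problem Setup}

We use the model of \citet{qu2026}. The bank $D=(X_1,\ldots,X_n)\in(\R^d)^n$ is private. The query $q$, radius $r>0$ and horizon $T\ge1$ are public. The \emph{gate} at $z$ is $I(D,z)=\{i:\|X_i-z\|\le r\}$. Let $\Phi_D(z)$ be the average of the records in this gate, or $z$ if it is empty. The clean trajectory is
\[
z_0=q,\qquad z_t=\Phi_D(z_{t-1}).
\]
Closed Euclidean balls are written $\Ball(z,r)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

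\begin{definition}[Central differential privacy]
A mechanism $M(D)=(Y_1,\ldots,Y_T)$ is $(\varepsilon,\delta)$-DP if $\Prob\{M(D)\in A\}\le e^\varepsilon\Prob\{M(D')\in A\}+\delta$ for all measurable $A$ and all banks $D,D'$ differing in one record.
\end{definition}

\begin{definition}[Terminal and maximum-path risk]
With suprema over all laws $P$ on $\R^d$, set
\[
\Rterm(M)=\sup_P\E_{D\sim P^n,M}\|Y_T-z_T\|^2,\qquad
\Rmax(M)=\sup_P\E_{D\sim P^n,M}\max_{1\le t\le T}\|Y_t-z_t\|^2.
\]
Their infima over $(\varepsilon,\delta)$-DP mechanisms are $\Rstar$ and $\Rmaxstar$.
\end{definition}

Our rates are expressed through
\[
\psi(x,T)=T\min\Bigl\{T,\log\Bigl(1+\frac xT\Bigr)\Bigr\},\qquad
\ell=\log(en),\qquad
N_d=\begin{cases}(n/\ell)^{2/3},&d=1,\\ n,&d\ge2.\end{cases}
\]
Both $T\log(1+x/T)$ and $\psi(x,T)$ are nondecreasing in $x$ and in $T$. Also $\psi(x,T)\le\min\{T^2,x\}$, and $\psi(N_d,T)\ge\log2$ because $N_d\ge1$.

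\section{Challenges at Long Horizons: The Range of Retrieval}

\subsection{The Energy Cost of Motion}

A single record can decide whether retrieval moves at all, so the cost of privacy is tied to the \emph{range}
\[
Z=r^{-1}\max_{t\le T}\|z_t-q\|.
\]
The bound $Z\le T$ is wasteful. A step of length $vr$ lowers the LSR energy $-\log\sum_i(r^2-\|X_i-z\|^2)_+$ by at least $\log(1+v^2)$, and this energy is never below $-\log(nr^2)$.

\begin{proposition}[Range of an arbitrary bank]\label{prop:range}
Every bank satisfies
\[
Z^2\le\min\{T^2,\ 4T\log(1+n),\ 9n^2\}.
\]
\end{proposition}

\subsection{The Effect of Sampling Noise}

To match Proposition~\ref{prop:range} when $T\gg\log n$, retrieval must take many short steps. In an i.i.d.\ bank such slow motion competes with sampling noise. On the line, noise creates local minima of the energy that stop the trajectory. In higher dimension the trajectory may go around them, but each newly encountered record perturbs it and so consumes energy. Theorem~\ref{thm:range} below quantifies both effects.

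\section{Proposed Method: Localized BRACE}

\noindent\textbf{Step 1: Run private retrieval.}
Obtain $(Y_1,\ldots,Y_T)$ from BRACE, or from any other $(\varepsilon,\delta)$-DP mechanism $M$.

\step{Step 2: Project and release.}
Release the Euclidean projection of each $Y_t$ onto
\[
\Ball\Bigl(q,\ 2r\sqrt{\psi(N_d,T)}\Bigr).
\]
Call the resulting mechanism $M^{\mathrm{loc}}$. It is $(\varepsilon,\delta)$-DP because the ball is public.

\begin{remark}[Fixed horizons]
For fixed $T$ and large $n$ the radius equals $2Tr$. BRACE outputs lie in $\Ball(q,(T+1)r)$, so Step~2 then changes nothing. The central limit theorems of \citet{qu2026} therefore remain valid for the localized outputs.
\end{remark}

\section{Theoretical Results}

\subsection{Range of Retrieval from an IID Bank}

\begin{theorem}[Range bound]\label{thm:range}
For all $n,d,T\ge1$ and every law $P$ on $\R^d$,
\[
\E_{D\sim P^n}Z^2\le C\psi(N_d,T).
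\]
\end{theorem}

\subsection{Terminal and Maximum-Path Minimax Risk}

\begin{theorem}[Minimax rates]\label{thm:main}
For all $n,d,T\ge1$, $\varepsilon\ge0$, $0\le\delta<1$ and every integer $1\le k\le e^{d/8}$,
\begin{equation}\label{eq:main}
c\min\{1,ke^{-\varepsilon}\}\,\psi(k^{-2/3}N_1,T)
\le\frac{\Rstar}{(1-\delta)r^2}
\le\frac{\Rmaxstar}{(1-\delta)r^2}
\le C\psi(N_d,T).
\end{equation}
In particular, fix $\varepsilon_0\ge0$ and $0<\eta<2/3$. The comparison constants below depend only on $\varepsilon_0$ and $\eta$.

\textup{(i) Every dimension.} If $T\le n^{2/3-\eta}$ and $\varepsilon\le\varepsilon_0+\min\{d/8,\eta\log n\}$, then
\[
\Rstar\asymp\Rmaxstar\asymp(1-\delta)\,r^2\,T\min\{T,\log(en)\}.
\]

\textup{(ii) Every horizon.} If $d=1$ and $\varepsilon\le\varepsilon_0$, then for all $n$ and $T$,
\[
\Rstar\asymp\Rmaxstar\asymp(1-\delta)\,r^2\,T\min\Bigl\{T,\ \log\Bigl(1+\frac{(n/\log(en))^{2/3}}T\Bigr)\Bigr\}.
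\]

\textup{(iii) Localized BRACE.} We always have $\Rmax(M^{\mathrm{loc}})\le Cr^2\psi(N_d,T)$. Thus $M^{\mathrm{loc}}$ attains the rates in \textup{(i)} and \textup{(ii)} when $\delta$ is bounded away from one.
\end{theorem}

\begin{remark}[Three regimes]
For $d=1$ and fixed privacy parameters, the risk has order $T^2r^2$ up to $T\asymp\log n$, and then order $r^2T\log(1+N_1/T)$. For $T\ge N_1$ it has order $r^2N_1$. If $T\ge n^{2/3-o(1)}$, it is $o(r^2T\log n)$. The polynomial gap required in (i) is therefore necessary.
\end{remark}

The next statement contains both minimax rates of \citet{qu2026} and shows that their exponential condition is needed for the rate $T^2r^2$.

\begin{corollary}[The quadratic regime]\label{cor:quadratic}
Fix $\varepsilon\ge0$ and $0\le\delta<1$. Along any sequence of triples $(n,d,T)$, each of $\Rstar$ and $\Rmaxstar$ has order $T^2r^2$ if and only if $T=O(\log(en))$.
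\end{corollary}

\subsection{The Roles of Localization and the Privacy Budget}

In Algorithm~1 of \citet{qu2026}, $Y_T$ is the projection of $Q_T+\xi_T$ onto $\Ball(q,(T+1)r)$. Given the bank and the earlier releases, $Q_T$ is fixed and $\xi_T\sim\mathcal N(0,T\overline\Delta_T^{\,2}I_d/(2\rho))$. Here $\overline\Delta_T\ge2r/n$, and $\rho>0$ depends only on $(\varepsilon,\delta)$.

\begin{proposition}[BRACE without localization]\label{prop:brace}
If $d\ge\rho n^2T$, this algorithm has $\Rterm(M)\ge T^2r^2/24$. Its risk then exceeds the minimax risk by a factor of at least $cT/\log(en)$.
\end{proposition}

\begin{proposition}[Large budgets]\label{prop:budget}
For all $n,d,T\ge1$, $\varepsilon\ge0$ and $0\le\delta<1$,
\[
\Rstar\le13(1-\delta)e^{-2\varepsilon/(d+2)}\,r^2\,T\min\{T,4\log(1+n)\}.
\]
\end{proposition}

\begin{remark}
The restriction $\varepsilon=O(d)$ in Theorem~\ref{thm:main}(i) thus cannot be dropped. In the proof of their minimax theorem, \citet{qu2026} show that $\Rstar\ge(1-\delta)r^2e^{-2\varepsilon/(d+2)}/(32e)$. For fixed $T$, Proposition~\ref{prop:budget} matches this bound uniformly in $n,d,\varepsilon,\delta$.
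\end{remark}

\section{Conclusion and Limitation}

With polynomially many memories, the cost of private LSR retrieval grows linearly in the horizon, up to a logarithm, and eventually stops growing. We determined its order in every dimension for $T\le n^{2/3-\eta}$, and on the line for every $T$. Two cases remain open. For $d\ge2$ and $T\ge n^{2/3-o(1)}$ the bounds in \eqref{eq:main} do not match; for fixed privacy parameters they place the saturation level between the orders $r^2(n/\log n)^{2/3}$ and $r^2n$. At growing horizons we also do not determine the rate for budgets larger than those in Theorem~\ref{thm:main}. Finally, these are worst-case rates over all laws. As in the regimes of \citet{qu2026}, the constant output $q$ also attains them for fixed privacy parameters, so they do not compare mechanisms on well-clustered data.

\clearpage
\appendix

The appendices prove the results in the order stated. By translation and scaling we take $q=0$ and $r=1$. Records are counted with multiplicity, and
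\[
f(z)=\sum_i(1-\|X_i-z\|^2)_+,\qquad m_t=|I(D,z_t)|,\qquad v_t=\|z_{t+1}-z_t\|\le1.
\]
We use the Paley--Zygmund inequality in the following form: if $V\ge0$ and $\E V^2\le3(\E V)^2$, then $\Prob(V\ge\E V/2)\ge1/12$.

\section{Proof of Proposition~\ref{prop:range}}

\begin{proof}
We start from the standard ascent inequality \citep{comaniciu2002,huang2018}. Since $z_{t+1}$ is the mean of the gate when $m_t\ge1$,
\begin{equation}\label{eq:ascent}
f(z_{t+1})\ge\sum_{i\in I(D,z_t)}(1-\|X_i-z_{t+1}\|^2)=f(z_t)+m_tv_t^2.
\end{equation}
Now $m_t\ge f(z_t)$, and $\log(1+u)\ge u/2$ on $[0,1]$. By Cauchy--Schwarz, for $\sigma\le\tau\le T$ with $f(z_\sigma)>0$,
\begin{equation}\label{eq:action}
\|z_\tau-z_\sigma\|^2\le T\sum_{\sigma\le t<\tau}v_t^2\le2T\log\frac{f(z_\tau)}{f(z_\sigma)}.
\end{equation}
If $v_t>0$, then $m_t\ge(1+f(z_t))/2$. Hence $1+f(z_{t+1})\ge(1+f(z_t))(1+v_t^2/2)$ for every $t$. As $0\le f\le n$, we get $\sum_tv_t^2\le4\log(1+n)$, and so $Z^2\le4T\log(1+n)$.

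Clearly $Z\le T$. If $Z>0$, then $v_0>0$, and by \eqref{eq:ascent} no gate along the trajectory is empty. Each point of $[0,Z]$ is within $1/2$ of some $\|z_t\|$, hence within $3/2$ of some $\|X_i\|$. Thus $Z\le3n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:range}}

A \emph{Poisson bank} is a Poisson process with intensity $nP$. Retrieval and \eqref{eq:ascent} apply to any finite bank. A Poisson bank has exactly $n$ points with probability at least $1/(e\sqrt n)$, and conditionally it is an i.i.d.\ bank. Thus, for events $E$ that ignore the order of the records,
\begin{equation}\label{eq:poisson}
\Prob_{\mathrm{iid}}(E)\le e\sqrt n\,\Prob_{\mathrm{Poisson}}(E).
\end{equation}
We also use the following implication, valid for $A\ge1$ with $C_A$ depending only on $A$:
\begin{equation}\label{eq:invert}
0<y\le AT\log(Ax/y)\quad\Longrightarrow\quad y\le C_AT\log(1+x/T).
\end{equation}
If $x\le T$, it follows from $y\le Ax\le2AT\log(1+x/T)$. If $x>T$, it follows from $y\le\max\{T,AT\log(Ax/T)\}$.

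\subsection{Arbitrary dimension}

A record is \emph{new} at time $t$ if it is in the gate at $z_t$ and in no earlier gate. Let $\nu_t$ be the number of such records, and set $w_t=\nu_t/m_t$, with $0/0=0$.

\begin{lemma}[New records consume energy]\label{lem:new}
There is a universal $C_1\ge1$ such that, with probability at least $1-n^{-3}$, a Poisson bank satisfies
\begin{equation}\label{eq:new}
\sum_{s<t}w_s\le C_1\{f(z_t)+\ell\}\qquad\text{for all }t.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by the records in $\bigcup_{s<t}\Ball(z_s,1)$. It determines $z_0,\ldots,z_t$. Given $\mathcal F_t$, the records outside this union form a Poisson process with the restricted intensity. This follows by induction on $t$ from independence on disjoint sets. Put
\[
h_t=\min\{1,m_tv_t^2\},\qquad \chi_t=\mathbf 1\{t\ge1,\ v_{t-1}\le1/2\}.
\]

\step{One step.}
Condition on $\mathcal F_t$ and suppose $\chi_t=1$. Every new record lies outside $\Ball(z_{t-1},1)$, so its distance from $z_t$ is at least $1/2$. The number $m^\circ=m_t-\nu_t$ of old records in the gate is fixed. With $G=\sum_{i\in I(D,z_t)}(X_i-z_t)$, we have $m_tv_t^2=\|G\|^2/m_t$.

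Draw an independent copy of the new records, giving $\nu_t',G',h_t'$, and let $b=\nu_t+\nu_t'$. If $b\ge1$, then
\[
h_t+h_t'\ge\min\Bigl\{1,\frac{\|G-G'\|^2}{2(m^\circ+b)}\Bigr\}.
\]
Given the union of the two copies, its points are assigned to them by independent fair coins. So $G-G'=\sum_{i\le b}\pm y_i$ with independent uniform signs and $\|y_i\|\ge1/2$. Over the signs, $V=\|G-G'\|^2$ satisfies
\[
\E V\ge b/4,\qquad \E V^2=(\E V)^2+2\sum_{i\ne j}\langle y_i,y_j\rangle^2\le3(\E V)^2.
\]
With probability at least $1/12$, therefore, $h_t+h_t'\ge b/\{16(m^\circ+b)\}$. Since $b/(m^\circ+b)\ge w_t$, we obtain
\begin{equation}\label{eq:onestep}
\E[h_t\mid\mathcal F_t]\ge\E[w_t\mid\mathcal F_t]/384\qquad\text{on }\{\chi_t=1\}.
\end{equation}

\step{Summation.}
Let $\alpha=1/1536$. For $w,h\in[0,1]$ we have $e^{\alpha w-h}\le1+2\alpha w-h/2$. By \eqref{eq:onestep}, the process $\exp\sum_{s<t}\chi_s(\alpha w_s-h_s)$ is a nonnegative supermartingale starting at one. By the maximal inequality, it stays below $n^3$ with probability at least $1-n^{-3}$. On this event, \eqref{eq:ascent} gives
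\[
\alpha\sum_{s<t}\chi_sw_s\le f(z_t)+3\log n.
\]
Each step longer than $1/2$ raises $f$ by at least $1/4$. So at most $1+4f(z_t)$ indices $s<t$ have $\chi_s=0$, and each has $w_s\le1$.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $n$ exceed a universal constant. Every bank of $n$ records satisfying \eqref{eq:new} has
\[
Z^2\le C\max\{n^{4/5},\ T\log(1+n/T)\}.
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor Z/48\rfloor$. We may assume $J\ge n^{2/5}$. For $0\le j\le4J$, let $\tau_j\le T$ be the first time that $\|z_t\|\ge12j$, and put
\[
F_j=f(z_{\tau_j}),\qquad S_j=\sum_{s<\tau_j}w_s,\qquad n_j=\#\{i:12j\le\|X_i\|<12j+12\}.
\]

\step{Crossing one shell.}
Fix $j<4J$ and let $\sigma$ be the first time that $\|z_t\|\ge12j+6$. Then $\|z_\sigma\|<12j+7$ and $\tau_j<\sigma<\tau_{j+1}$. For $i=0,1,2$, let $b_i$ count the records in $\Ball(z_\sigma,1+2i)$ that were new at some time $s\le\sigma$. These balls lie in the $j$th shell, so
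\begin{equation}\label{eq:counts}
\max\{1,F_j\}\le m_\sigma=b_0\le b_1\le b_2\le n_j.
\end{equation}
Let $i\in\{0,1\}$, and suppose a record counted by $b_i$ was new at time $s$. Then $\|z_s-z_\sigma\|\le2+2i$. This implies both $s\ge\tau_j$ and $m_s\le b_{i+1}$. The record thus contributes at least $1/b_{i+1}$ to $S_{j+1}-S_j$. Consequently,
\begin{equation}\label{eq:shell}
S_{j+1}-S_j\ge\max\Bigl\{\frac{b_0}{b_1},\frac{b_1}{b_2}\Bigr\}\ge\sqrt{\frac{b_0}{b_2}}\ge\sqrt{\frac{\max\{1,F_j\}}{n_j}}.
\end{equation}

\step{Crossing many shells.}
Since $\sum_jn_j\le n$, convexity shows that the sum of $n_j^{-1/2}$ over any $J$ indices is at least $J^{3/2}n^{-1/2}$. Thus $S_J\ge n^{1/10}\ge2C_1\ell$ for large $n$. By \eqref{eq:new}, $F_j\ge S_j/(2C_1)$ for $j\ge J$. For $J\le j<2J$, write $u=(2C_1n_j)^{-1/2}\le1\le\sqrt{S_j}$. Then \eqref{eq:shell} gives
\[
S_{j+1}\ge S_j+u\sqrt{S_j}\ge(\sqrt{S_j}+u/3)^2.
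\]
Summing the increments of $\sqrt{S_j}$ yields $F_{2J}\ge S_{2J}/(2C_1)\ge cJ^3/n$. On the other hand, \eqref{eq:counts} and the monotonicity of $F_j$ give $F_{3J}\le\min_{3J\le j<4J}n_j\le n/J$. Apply \eqref{eq:action} between $\tau_{2J}$ and $\tau_{3J}$:
\[
J^2\le2T\log\frac{F_{3J}}{F_{2J}}\le4T\log\frac{Cn}{J^2}.
\]
The claim follows from \eqref{eq:invert}.
\end{proof}

\subsection{Dimension one}

\begin{lemma}[Monotonicity]\label{lem:monotone}
If $d=1$, the trajectory is monotone. If moreover $z_T>0$, then $f$ is strictly increasing on $[0,z_T]$.
\end{lemma}

\begin{proof}
Let $y<y'$. Moving the gate from $y$ to $y'$ removes its lowest records and adds records above all the previous ones. So $\Phi_D(y)\le\Phi_D(y')$ if both gates are nonempty. If the first is empty, all records of the second exceed $y$. If the second is empty, all records of the first are below $y'$. Thus $\Phi_D$ is nondecreasing, and its orbits are monotone.

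For $z_t\le y<z_{t+1}$ we have $\Phi_D(y)\ge z_{t+1}>y$. Apart from finitely many points, the continuous function $f$ therefore has $f'(y)=2|I(D,y)|(\Phi_D(y)-y)>0$.
\end{proof}

\begin{lemma}[Slow ascent is unlikely]\label{lem:barrier}
There are universal $c_1>0$ and $K_0$ such that, for every Poisson bank on $\R$ and every integer $K\ge K_0$, the event
\[
\mathcal E_K=\{f\text{ is strictly increasing on }[0,2K],\ \ f(2K)\le c_1K^2\log K\}
\]
has probability at most $2e^{-\sqrt K/24}$.
\end{lemma}

\begin{proof}
Let $F$ be the sum of a $[0,1]$-valued function over a Poisson process, with mean $\mu$. By convexity, $\log\E e^{uF}\le\mu(e^u-1)$ for all real $u$. Use Chernoff's bound at level $x$ with $e^u=\sqrt{x/\mu}$. Since $u\ge1-e^{-u}$, the exponent is at most $-(\sqrt x-\sqrt\mu)^2$. Taking limits in the degenerate cases, we get for $y>0$
\begin{equation}\label{eq:tail}
\Prob(\sqrt F\ge\sqrt\mu+y)\le e^{-y^2},\qquad \Prob(\sqrt F\le\sqrt\mu-y)\le e^{-y^2}.
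\end{equation}

Let $U_j$ count the records in $W_j=(2j-1,2j+1)$. Put $F_j=f(2j)$ and $b_j=\sqrt{\E F_j}$. The pairs $(U_j,F_j)$ are independent. For $1\le j<K$, let $E_j$ be the event that $f$ is strictly increasing on $[2j-1,2j+2]$. It depends only on the records in $(2j-2,2j+3)$. Hence the events $E_j$ with $j$ in one residue class modulo $3$ are independent.

\step{A local obstruction.}
We claim that there is a universal $C_2$ such that, for $A\ge1$,
\begin{equation}\label{eq:local}
b_{j+1}\le b_j+A\quad\Longrightarrow\quad\Prob(E_j^c)\ge e^{-C_2A^2}.
\end{equation}
Each record in $W_j$ is within $1/2$ of one of the points $2j\pm1/2$. So on $E_j$,
\[
0<F_j<F_{j+1},\qquad U_j\le\tfrac43\{f(2j-\tfrac12)+f(2j+\tfrac12)\}\le3F_{j+1}.
\]
Set $B=(b_j+2A)^2$ and $H=\{U_j=0\}\cup\{U_j>3B\}\cup\{F_j\ge B\}$. Then $E_j$ fails on $H\cap\{F_{j+1}\le B\}$. By \eqref{eq:tail} and independence, $\Prob(E_j^c)\ge\Prob(H)/2$. With $\lambda=\E U_j$, there are three cases.
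\begin{enumerate}
\item If $\lambda>16B$, then $\Prob(U_j>3B)\ge1/2$ by \eqref{eq:tail}.
\item If $\lambda\le16B$ and $b_j\le A$, then $\Prob(U_j=0)=e^{-\lambda}\ge e^{-144A^2}$.
\item Otherwise $b_j>A$ and $\lambda\le144b_j^2$. Let $\mathbb Q$ be the law obtained by multiplying the intensity on $W_j$ by $1+\zeta=(1+3A/b_j)^2$, so that $\zeta\le15A/b_j$. Under $\mathbb Q$ the mean of $F_j$ is $(b_j+3A)^2$, and \eqref{eq:tail} gives $\mathbb Q(H)\ge1/2$. The likelihood ratio $(1+\zeta)^{U_j}e^{-\zeta\lambda}$ has second moment $e^{\zeta^2\lambda}\le e^{CA^2}$ under $\Prob$. By Cauchy--Schwarz, $\Prob(H)\ge e^{-CA^2}/4$.
\end{enumerate}
This proves \eqref{eq:local}.

\step{Counting obstructions.}
Take $A^2=(\log K)/(4C_2)$ and $c_1=1/(64C_2)$, with $K_0\ge4$ large enough that $A\ge1$. On $\mathcal E_K$ we have $\sqrt{F_K}\le AK/4$. If $b_K>AK/2$, then \eqref{eq:tail} gives $\Prob(\mathcal E_K)\le e^{-K^2/16}$. If $b_j-b_{j+1}>K^{1/4}$ for some $1\le j<K$, it gives $\Prob(\mathcal E_K)\le\Prob(F_j\le F_{j+1})\le2e^{-\sqrt K/4}$.

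In the remaining case, let $p$ count the indices $1\le j<K$ with $b_{j+1}\le b_j+A$. Then
\[
AK/2\ge b_K-b_1\ge A(K-1-p)-pK^{1/4},
\]
so $p\ge(K/2-1)/(1+K^{1/4})\ge K^{3/4}/8$. At least $p/3$ of these indices share a residue modulo $3$. By \eqref{eq:local},
\[
\Prob(\mathcal E_K)\le(1-K^{-1/4})^{p/3}\le e^{-\sqrt K/24}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:line}
Let $d=1$ and $n\ge2$. Suppose that neither a bank of $n$ records nor its reflection lies in $\mathcal E_K$ for any integer $K\ge n^{1/6}$. Then
\[
Z^2\le C\max\{n^{1/3},\ T\log(1+N_1/T)\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:monotone} and reflection, take $z_T=Z$. Let $K=\lfloor Z/8\rfloor$; we may assume $K\ge n^{1/6}$. The function $f$ is strictly increasing on $[0,8K]$. Since $\mathcal E_K$ fails, $f(2K)\ge cK^2\ell$. Since $2Kf(6K)\le\int f=4n/3$, also $f(6K)\le n/K$. Apply \eqref{eq:action} between the first times that $z_t\ge2K$ and $z_t\ge5K$. These two states lie in $[2K,6K]$ and are at least $K$ apart. Hence
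\[
K^2\le2T\log\frac{n}{cK^3\ell}\le3T\log\frac{CN_1}{K^2},
\]
and \eqref{eq:invert} applies.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
For $n$ below any universal constant, use $Z\le3n$ and $\psi(N_d,T)\ge\log2$. Let $n$ be large. Set $T_0=n^{1/3}$ if $d=1$ and $T_0=n^{4/5}$ otherwise, so that $N_d/T_0\ge n^{1/5}$.

If $T\le T_0$, then $\log(1+n)\le5\log(1+N_d/T)$, and Proposition~\ref{prop:range} suffices.

If $T>T_0$, then $T\log(1+N_d/T)\ge T_0\log2$. For a Poisson bank, \eqref{eq:new} fails with probability at most $n^{-3}$. For $d=1$, the events excluded in Lemma~\ref{lem:line} have total probability at most $\sum_{K\ge n^{1/6}}4e^{-\sqrt K/24}\le n^{-3}$. Now use \eqref{eq:poisson}, Lemma~\ref{lem:shell} or~\ref{lem:line}, and $Z\le T$. An i.i.d.\ bank has $Z^2\le C\psi(N_d,T)$ outside an event of probability at most $en^{-5/2}$. Since $Z\le3n$, that event contributes at most $9e$ to $\E Z^2$.
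\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The use of a rare trigger record, and the conditioning on its appearing exactly once, are due to \citet{qu2026}. We replace their chain of doubling atoms by slowly increasing densities on $k$ rays. The final comparison is a packing argument in the style of \citet{hardt2010}.

\begin{proof}
\textbf{Upper bounds.}
Release the clean trajectory with probability $\delta$, and $(0,\ldots,0)$ otherwise. This is $(0,\delta)$-DP and has maximum-path risk $(1-\delta)\sup_P\E Z^2$. Theorem~\ref{thm:range} gives the last inequality of \eqref{eq:main}, and the middle one is immediate. The maximum-path loss of $M^{\mathrm{loc}}$ is at most $8\psi(N_d,T)+2Z^2$, which gives the bound in (iii).

\step{Separated rays.}
A cap $\{y:\langle y,u\rangle\ge1/2\}$ of the unit sphere has normalized measure at most $e^{-d/8}$ \citep[Lemma~2.2]{ball1997}. The caps around a maximal set of unit vectors with pairwise inner products at most $1/2$ cover the sphere. So we can choose $k$ such vectors $u_1,\ldots,u_k$. For $i\ne j$ and $s,y\ge0$,
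\begin{equation}\label{eq:rays}
\|su_i-yu_j\|^2\ge s^2+y^2-sy\ge sy.
\end{equation}

Write $x=k^{-2/3}N_1$ and $\psi=\psi(x,T)$. Let $\gamma\le1/32$ be a small universal constant, fixed below. Given a law $P_0$ on $\{\|z\|>1\}$, draw $D_0\sim P_0^n$. Form $D_j$ by replacing a uniformly chosen record with the trigger $u_j$. We construct $P_0$, a length $L\ge\gamma\sqrt\psi/2$, and an event $\mathcal G$ depending only on $D_0$, such that
\begin{equation}\label{eq:hard}
\Prob(\mathcal G)\ge\tfrac12,\qquad z_T(D_j)\in\Gamma_j:=\{yu_j:y\ge L\}\quad\text{on }\mathcal G,\text{ for all }j.
\end{equation}
Note that $z_T(D_0)=0$. If $\gamma\sqrt\psi<2$, take $L=1$ and let $P_0$ be a point mass at distance $4$ from the origin. Then $z_T(D_j)=u_j$ always, and \eqref{eq:hard} holds.

\step{A slow ramp.}
Otherwise set
\[
L=\gamma\sqrt\psi\ge2,\qquad a=\frac{16L}T+\frac1L\le16\gamma+\frac12\le1.
\]
Let $\xi$ have density proportional to $e^{as}$ on $(1,L+1]$. Let $P_0$ be the law of $\xi u_j$ with $j$ uniform and independent of $\xi$. For an interval $H$, write $\mu(H)=(n/k)\Prob(\xi\in H)$, and put $\mu_y=\mu([y-1,y+1])$.

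The density of $\xi$ is at least $e^{-aL}/L$ on $(1,L+1]$, and $n/k=x^{3/2}\ell$. With $w=x/T$, we have $aL\le1+\frac34\log(1+w)$ and $x/\psi\ge w/\log(1+w)\ge\sqrt{1+w}$. Using $a\ge1/L$, we obtain for $1\le y\le L$
\begin{equation}\label{eq:signal}
\frac{a^2\mu_y}{\ell}\ge\frac{x^{3/2}e^{-aL}}{L^3}\ge\frac{(x/\psi)^{3/2}}{e\gamma^3(1+w)^{3/4}}\ge\frac1{e\gamma^3}.
\end{equation}
For these $y$, the support of $\xi$ truncates the window $[y-1,y+1]$ only on the left, which can only raise its mean. Thus
\begin{equation}\label{eq:drift}
\E\bigl[\xi-y\bigm||\xi-y|\le1\bigr]\ge\frac{\int_{-1}^1se^{as}\,ds}{\int_{-1}^1e^{as}\,ds}\ge\frac{2a/3}{2\sinh1}\ge\frac a4.
\end{equation}

\step{The empirical drift.}
Let $\#_jH$ count the records $su_j$ of $D_0$ with $s\in H$. Let $\mathcal G$ be the event that
\[
|\#_jH-\mu(H)|\le C_3\bigl(\sqrt{\mu(H)\ell}+\ell\bigr)\qquad\text{for all $j$ and all intervals $H$}.
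\]
For a universal $C_3$ we have $\Prob(\mathcal G)\ge1/2$. To see this, map $su_j$ to $\{j-1+\Prob(\xi\le s)\}/k$, which turns $D_0$ into a uniform sample on $[0,1]$. Apply Bernstein's inequality and a union bound to the at most $n^2$ intervals with endpoints in $n^{-1}\mathbb Z$. Any other interval lies between two such intervals, the smaller possibly empty, whose expected counts differ from its own by at most $2$.

Put $e_y=C_3(\sqrt{\mu_y\ell}+\ell)$. By \eqref{eq:signal} and $a\le1$, we can fix $\gamma$ so that $e_y+1\le a\mu_y/16$ for all $y\in[1,L]$. The sum of $s-y$ over the records $su_j$ of $D_0$ with $|s-y|\le1$ equals
\[
\int_0^1\bigl\{\#_j(y+h,y+1]-\#_j[y-1,y-h)\bigr\}\,dh.
\]
On $\mathcal G$ it is at least $a\mu_y/4-2e_y$, by \eqref{eq:drift}. Passing to $D_j$ changes this sum by at most $2$, leaving at least $a\mu_y/8$. The number of its terms is then at most $\mu_y+e_y+1\le2\mu_y$.

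Under $D_j$ the first gate contains only the trigger, so $z_1=u_j$. By \eqref{eq:rays}, a gate at $yu_j$ with $y\ge1$ contains no record from another ray. Hence $z_t=y_tu_j$, where $(y_t)$ is a one-dimensional trajectory, nondecreasing by Lemma~\ref{lem:monotone}. On $\mathcal G$, the estimates above give $y_{t+1}\ge y_t+a/16$ whenever $1\le y_t\le L$. Since $1+(T-1)a/16\ge Ta/16\ge L$, this proves \eqref{eq:hard}.

\step{Private-mechanism lower bound.}
Let $M$ be $(\varepsilon,\delta)$-DP with $R=\Rterm(M)<\infty$. The bank $D_j$ is distributed as an i.i.d.\ bank from $(1-1/n)P_0+(1/n)\delta_{u_j}$, conditioned on containing exactly one trigger. That event has probability $(1-1/n)^{n-1}\ge1/e$. Therefore
\[
\E\|Y_T(D_j)-z_T(D_j)\|^2\le eR,\qquad \E\|Y_T(D_0)\|^2\le R.
\]
Let $A_j$ be the set of points at distance less than $L/2$ from $\Gamma_j$. These sets are disjoint by \eqref{eq:rays}, and they avoid $\Ball(0,L/2)$. Apply DP to each realization of $(D_0,D_j)$ and integrate over $\mathcal G$. With Markov's inequality and \eqref{eq:hard}, this gives
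\[
\Prob(\mathcal G)-\frac{4eR}{L^2}\le\Prob\{\mathcal G,\ Y_T(D_j)\in A_j\}\le e^\varepsilon\Prob\{Y_T(D_0)\in A_j\}+\delta\,\Prob(\mathcal G).
\]
Average over $j$ and use $\sum_j\Prob\{Y_T(D_0)\in A_j\}\le4R/L^2$. We obtain
\[
R\ge\frac{(1-\delta)L^2}{8(e+e^\varepsilon/k)}.
\]
As $L^2\ge\gamma^2\psi/4$, this is the first inequality of \eqref{eq:main}.

\step{Conclusion.}
For (ii), take $k=1$. For (i), take $k=\lfloor\min\{e^{d/8},n^\eta\}\rfloor$. Then $ke^{-\varepsilon}\ge e^{-\varepsilon_0}/2$ and $x/T\ge n^{\eta/3}\ell^{-2/3}$. Hence $\log(1+x/T)\ge c_\eta\ell$ for all $n\ge1$, with $c_\eta>0$ depending only on $\eta$. The matching upper bound is $\psi(N_d,T)\le T\min\{T,\ell\}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:quadratic}}

\begin{proof}
By \eqref{eq:main}, both risks are at most $CT\ell$, so the order $T^2$ requires $T=O(\ell)$. Conversely, suppose $T\le A\ell$. Then $\log(1+N_1/T)\ge\log(1+N_1/(A\ell))\ge c_A\ell\ge c_AT/A$ for some $c_A>0$. Apply \eqref{eq:main} with $k=1$.
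\end{proof}

\section{Proof of Proposition~\ref{prop:brace}}

\begin{proof}
Let $P$ be a point mass outside $\Ball(0,1)$, so that $z_T=0$. Condition on the earlier releases. The Gaussian noise satisfies $\E\|\xi_T\|^2\ge2dT/(\rho n^2)\ge2T^2$. By Paley--Zygmund, $\|\xi_T\|\ge T$ with probability at least $1/12$. By symmetry, this holds together with $\langle Q_T,\xi_T\rangle\ge0$ with probability at least $1/24$. In that case $\|Q_T+\xi_T\|\ge T$, and projection onto $\Ball(0,T+1)$ keeps $\|Y_T\|\ge T$. The second assertion follows from $\Rstar\le CT\ell$.
\end{proof}

\section{Proof of Proposition~\ref{prop:budget}}

We use a two-level density, as in the staircase and piecewise mechanisms \citep{geng2016,wang2019}.

\begin{proof}
Let $L^2=T\min\{T,4\log(1+n)\}$ and $\theta=e^{-\varepsilon/(d+2)}$. By Proposition~\ref{prop:range}, $\|z_T\|\le L$ for every bank. Set $Y_t=0$ for $t<T$. If $\theta>1/2$, set $Y_T=0$; the loss is at most $4\theta^2L^2$.

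If $\theta\le1/2$, draw $Y_T$ from the density on $\Ball(0,2L)$ that is proportional to $e^\varepsilon$ on $\Ball(z_T,2\theta L)$ and to $1$ elsewhere. The small ball lies in the large one, so the normalizing constant does not depend on the bank. The mechanism is therefore $(\varepsilon,0)$-DP. It misses the small ball with probability at most $\theta^{-d}e^{-\varepsilon}=\theta^2$. Its risk is at most $4\theta^2L^2+9L^2\theta^2$.

Finally, replace the output by the clean trajectory with probability $\delta$. The mixture is $(\varepsilon,\delta)$-DP and has terminal risk at most $13(1-\delta)\theta^2L^2$.
\end{proof}

\end{document}
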